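# From uniform $k$-DPPs to their kernels: classification via exchangeable blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which kernels of a determinantal point process (DPP) become indistinguishable from a diagonal kernel after conditioning on cardinality $k$. Up to diagonal scaling, these are the real positive semidefinite $N\times N$ matrices whose $k\times k$ principal minors are all equal and positive. We determine them for $k\ge3$ and $N\ge k+18$. For $k\ge4$, all but two items must be exchangeable, and three free parameters remain modulo scale and signs. For $k=3$ there is one further family, indexed by matchings. Consequently, the least rank of a kernel with a uniform $k$-DPP is $\lceil N/2\rceil+1$ for $k=3$ and $N-1$ for $k\ge4$, whereas it has order $\sqrt N$ for $k=2$. We also find all $d$-simplices whose $r$-faces have equal volume, for $d\ge34$ and $3\le r\le d-3$. There are exactly two or three up to similarity.

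## 1 Introduction

A determinantal point process describes a random subset through the principal minors of a kernel $L$. Its fixed-size version, the $k$-DPP [11], sees only the minors of order $k$. For diagonal $L$ the items are independent before conditioning, and the $k$-DPP is the classical conditional Poisson design [9]. Its symmetric member is simple random sampling. To interpret a fitted kernel, one needs to know which other kernels produce these laws.

A full DPP determines a symmetric kernel up to sign similarity [10, Theorem 4.1]. The corresponding question for nonsymmetric matrices is treated in [2]. Hino and Yano [8] studied the effect of conditioning. They bounded from below the dimension of the space on which the score vanishes, and observed that every equicorrelated kernel has a uniform $k$-DPP. Matrices whose $k\times k$ principal submatrices share an entire characteristic polynomial, a much stronger requirement than ours, are studied in [1].

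In geometry, equal minors of order two include equiangular lines [12, 3]. Simplices with equal face volumes are studied in [4, 15, 14], and volume rigidity of generic configurations in [5, 13]. To our knowledge, none of these works determines all kernels with a given $k$-DPP for $3\le k\le N-3$.

Our question is whether the equicorrelated kernels of [8] are the only ones that conditioning hides. The contributions are as follows.

1. *Classification of the kernels.* For $k\ge3$ and $N\ge k+18$, we list every kernel whose $k$-DPP is uniform or conditional Poisson. No genericity or invertibility is assumed. For positive definite kernels and $N\ge35$, the list covers all $3\le k\le N-3$.

2. *Rank and geometry.* We find the least rank needed for simple random sampling. This solves the higher-order analogue of the equiangular lines problem in large dimension. Appendix A classifies simplices with equiareal faces.

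## 2 Uniform kernels of $k$-DPPs

Let $\mathcal Y=\{1,\dots,N\}$. A kernel is a real symmetric positive semidefinite matrix indexed by $\mathcal Y$. Its $k$-DPP is
$$P_L^k(A)=\frac{\det L_A}{\sum_{|B|=k}\det L_B},\qquad |A|=k,$$
provided the denominator is positive.

Call $L$ *$k$-uniform* if all its $k\times k$ principal minors equal some $\delta>0$. Two kernels are *equivalent* if they differ by a positive factor, a relabelling, and sign changes $L\mapsto DLD$ with $D$ a diagonal $\pm1$ matrix. We use three standard facts about a $k$-uniform kernel.

- Its principal submatrices of order at most $k$ are positive definite.
- For $|R|<k$, the Schur complement $L/R$ is $(k-|R|)$-uniform.
- If $L$ is invertible, then $L^{-1}$ is $(N-k)$-uniform, by Jacobi's identity.

Write $J$ for the all-one matrix and $\tau_j=1+jb$. On a set $R$ of $m$ items,
$$\det(I+bJ)=\tau_m,\qquad y^\top\operatorname{adj}(I+bJ)\,y=q_R(y):=\tau_m\sum_{s\in R}y_s^2-b\Big(\sum_{s\in R}y_s\Big)^2. \tag{1}$$

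We begin with the two families that appear in the classification.

**Proposition 1 (Two families).** *Let $3\le k\le N-2$ and $b>-1/k$.*

*(i) Let $L$ be symmetric, with $L_S=I+bJ$ on $S=\{3,\dots,N\}$ and $L_{is}=c_i$ for $i\in\{1,2\}$, $s\in S$. Its $k\times k$ principal minors are all equal if and only if*
$$L_{ii}=\frac{\tau_k+(k-1)c_i^2}{\tau_{k-1}}\quad(i=1,2),\qquad \Big(L_{12}-\frac{(k-2)c_1c_2}{\tau_{k-2}}\Big)^2=a_1a_2-\frac{\tau_k}{\tau_{k-2}},$$
*where $a_i=L_{ii}-(k-2)c_i^2/\tau_{k-2}$.*

*(ii) Let $\Gamma$ be the adjacency matrix of a matching on $\mathcal Y$, and let $b>-1/3$. Then all $3\times3$ principal minors of*
$$L=I+bJ+\beta\Gamma,\qquad \beta=-\frac{2b}{1+b}, \tag{2}$$
*equal $1+3b$.*

*Proof.* In (i), a minor inside $S$ equals $\tau_k$. For the other minors, take the Schur complement of their $k-1$ or $k-2$ items in $S$. In (ii), a triple contains at most one edge. If it contains one, its minor is
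$$(1-\beta)\big[(1+2b+\beta)(1+b)-2b^2\big]=1+3b.\qquad\square$$

We call the positive semidefinite members of these families *two-item kernels* and *matching kernels*. A $k$-uniform kernel that is invariant under all permutations of some $N-2$ items is equivalent to a two-item kernel.

### 2.1 Exchangeable blocks

Call $S\subseteq\mathcal Y$ a *$b$-block* if $L_S=I+bJ$. Any set with constant diagonal and constant off-diagonal entries becomes a block after scaling. If a $k$-uniform kernel has a $b$-block with at least $k$ items, then $\delta=\tau_k$, and $\tau_j>0$ for $0\le j\le k$.

We now show that one large block determines the form of the whole kernel. Throughout this subsection, $k\ge3$, $N\ge k+2$, and $L$ is $k$-uniform.

**Lemma 1.** *Let $m\ge2$, and suppose $q_R(y)$ is the same for all $m$-subsets $R$ of $S$. If $b=0$ and $|S|\ge m+1$, then $|y_s|$ is constant on $S$. If $b\ne0$ and $|S|\ge m+2$, then $y_s$ is constant outside at most one item.*

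*Proof.* Comparing $R'\cup\{s\}$ with $R'\cup\{t\}$ gives
$$(y_s-y_t)\Big[\tau_{m-1}(y_s+y_t)-2b\sum_{v\in R'}y_v\Big]=0. \tag{3}$$
This settles $b=0$. Suppose $b\ne0$ and $y_s\ne y_t$. Varying $R'$ shows that $y$ has a constant value $c$ on $S\setminus\{s,t\}$. If $y_s\ne c$, the same argument for $s$ and an item of $S\setminus\{s,t\}$ gives $y_t=c$. $\square$

**Lemma 2 (Orthonormal blocks).** *If $L$ has a $0$-block with at least $k$ items, it is equivalent to a two-item kernel.*

*Proof.* Choose such a block $S$ that is maximal. For $i\notin S$, the minors using $k-1$ items of $S$ give
$$L_{is}=\pm c_i\quad(s\in S),\qquad L_{ii}=1+(k-1)c_i^2.$$
Maximality lets us take $c_i>0$. For distinct $i,j\notin S$ and each $(k-2)$-subset $R\subset S$,
$$\Big(L_{ij}-\sum_{s\in R}L_{is}L_{js}\Big)^2=c_i^2c_j^2+c_i^2+c_j^2. \tag{4}$$
If $L_{is}L_{js}$ took both signs, two of the expressions in parentheses would differ by $2c_ic_j$. Their common square would then be $c_i^2c_j^2$, contradicting (4). So, after sign changes, $L_{is}=c_i$ for all $i\notin S$ and $s\in S$.

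Suppose three items $1,2,3$ lie outside $S$. Take the Schur complement of $k-3$ items of $S$, restrict it to $\{1,2,3\}$, and divide row and column $i$ by $c_i$. Put $p_i=c_i^{-2}>0$. The resulting matrix $M$ has
$$M_{ii}=2+p_i,\qquad M_{ij}=1+h_l,\qquad h_l^2=1+p_i+p_j,\qquad \det M=p_1p_2p_3,$$
where $\{i,j,l\}=\{1,2,3\}$. Substituting $2p_l=h_i^2+h_j^2-h_l^2-1$ gives the identity
$$\det M-p_1p_2p_3=\prod_{l=1}^3(1+h_l-h_i-h_j).$$
We may therefore assume $h_3=h_1+h_2-1$. Then
$$p_1=(h_2-1)(h_1+h_2),\qquad p_2=(h_1-1)(h_1+h_2),\qquad p_3=-(h_1-1)(h_2-1).$$
Their product is nonpositive, a contradiction. Hence at most two items lie outside $S$. $\square$

Now let $b\ne0$. Call $T\subseteq\mathcal Y$ *anchored*, with values $(c_i)_{i\in T}$, if every $B\subseteq T$ with $|B|\le4$ is disjoint from some $b$-block $S$ of $k$ items satisfying $L_{is}=c_i$ for $i\in B$, $s\in S$. Put
$$u_i=c_i/b,\qquad \kappa=k+1/b,\qquad E=L_T-I-buu^\top.$$
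The numbers $\kappa,\kappa-1,\kappa-2$ equal $\tau_k/b,\tau_{k-1}/b,\tau_{k-2}/b$. They are therefore nonzero and have the same sign.

**Lemma 3 (Anchored sets).** *If $T$ is anchored, the nonzero off-diagonal entries of $E$ form a matching. After sign changes, one of the following holds.*

*(a) For all but at most two items $i\in T$, row $i$ of $E$ vanishes and $u_i=1$.*

*(b) $k=3$, and $L_T$ has the form (2).*

*Proof.* Complete a set $B\subseteq T$ with $|B|\le\min(k,4)$ to a $k$-set using its block. The matrix determinant lemma gives
$$(\kappa-|B|)\det(I+E_B)+u_B^\top\operatorname{adj}(I+E_B)\,u_B=\kappa. \tag{5}$$
Expanded in principal minors of $E$, the left side is
$$\kappa+\sum_{\emptyset\ne C\subseteq B}\Big[(\kappa-|C|)\det E_C+\operatorname{tr}\big(\operatorname{adj}(E_C)(u_Cu_C^\top-I)\big)\Big].$$
By induction on $|C|$, each bracket vanishes.

Write $x_i=E_{ii}$ and $e_{ij}=E_{ij}$. Taking $|C|=1,2,3$, and simplifying each equation with the preceding ones, we obtain
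$$u_i^2+(\kappa-1)x_i=1, \tag{6}$$
$$(\kappa-2)e_{ij}^2+2u_iu_je_{ij}+\kappa x_ix_j=0, \tag{7}$$
$$\kappa\Big(x_1x_2x_3+\sum x_le_{ij}^2\Big)+2(\kappa-3)e_{12}e_{13}e_{23}+2\sum u_iu_je_{il}e_{jl}=0. \tag{8}$$
In (8), the items $1,2,3$ are any three items of $T$, and each sum runs over the three choices of $l$. Consider the graph whose edges are the pairs with $e_{ij}\ne0$.

*The graph has no triangle.* If $e_{12}e_{13}e_{23}\ne0$, eliminating $u_iu_j$ by (7) turns (8) into
$$\kappa\prod_{l=1}^3\Big(x_l-\frac{e_{il}e_{jl}}{e_{ij}}\Big)=0.$$
We may assume $x_1=e_{12}e_{13}/e_{23}\ne0$. Put $w_j=(\kappa-1)e_{1j}+u_1u_j$ for $j=2,3$. Equation (7) gives
$$\kappa x_1x_j=-e_{1j}\big((\kappa-2)e_{1j}+2u_1u_j\big).$$
Substitute this into (6) for $j$, and into (7) for $\{2,3\}$. Using (6) for item $1$, we get
$$Q(u_j,w_j):=\kappa u_j^2-2u_1u_jw_j-(\kappa-2)w_j^2=\kappa(\kappa-1)x_1\ne0,$$
$$\kappa u_2u_3+(\kappa-2)w_2w_3=0.$$
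Thus $(u_3,w_3)=t\big((\kappa-2)w_2,-\kappa u_2\big)$ for some real $t$. It follows that
$$Q(u_3,w_3)=-t^2\kappa(\kappa-2)\,Q(u_2,w_2).$$
This is impossible, because the two values of $Q$ are equal and nonzero, and $\kappa(\kappa-2)>0$.

*No two edges meet.* Suppose $e_{12}e_{13}\ne0$ and $e_{23}=0$. By (7), we may assume $x_3=0$. Then $u_3^2=1$ and $(\kappa-2)e_{13}=-2u_1u_3$, so $u_1\ne0$. Equation (8) becomes
$$\kappa x_2u_1=(\kappa-2)u_2e_{12}.$$
Multiply (7) for $\{1,2\}$ by $u_1u_2/e_{12}$ and use this relation twice. The result is
$$\kappa x_2u_1^2+2u_1^2u_2^2+(\kappa-2)x_1u_2^2=0.$$
By (6), this says $\kappa u_1^2+(\kappa-2)u_2^2=0$, which is impossible. So the graph is a matching.

If there is no edge, (7) allows at most one nonzero $x_i$. If $\{1,2\}$ is an edge and $l$ is another item, (7) gives $x_1x_l=0$, and then (8) gives $x_l=0$. Hence (a) holds when there is at most one edge.

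With two or more edges, all $x_i$ vanish. After sign changes, all $u_i$ equal $1$, and each edge has value $e=-2/(\kappa-2)$. For $k=3$ this is (b).

For $k\ge4$, put $\Delta=1-e^2$. Applying (5) to one edge and then to two edges gives
$$(\kappa-2)\Delta+2(1-e)=\kappa,\qquad (\kappa-4)\Delta^2+4\Delta(1-e)=\kappa.$$
Together these imply $(\Delta-1)^2=0$, contrary to $e\ne0$. $\square$

**Proposition 2 (A large block suffices).** *If $L$ has a block with at least $k+4$ items, then it is equivalent to a two-item kernel, or $k=3$ and it is equivalent to a matching kernel.*

*Proof.* Let $S$ be such a $b$-block. By Lemma 2, we may assume $b\ne0$. For $i\notin S$, put $y_s=L_{is}$. For every $(k-1)$-subset $R\subset S$,
$$\tau_k=\det L_{R\cup\{i\}}=\tau_{k-1}L_{ii}-q_R(y).$$
By Lemma 1, $L_{is}$ has a constant value $c_i$ for all but at most one $s\in S$. The same holds for $i\in S$, with $c_i=b$ and exceptional item $s=i$. Any four items thus exclude at most four items of $S$. Hence $\mathcal Y$ is anchored, and Lemma 3 applies. $\square$

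## 3 Classification

It remains to find a block when no symmetry is assumed. The essential case is $k=3$.

**Proposition 3 (Existence of an exchangeable triple).** *Every $3$-uniform kernel with $N\ge21$ is equivalent to one having a block of three items.*

*Proof.* Label one item $0$, and scale $L$ so that $\delta=L_{00}$. For $i,j\ne0$, put
$$c_i=L_{0i}/\sqrt{L_{00}},\qquad G_{ij}=L_{ij}-c_ic_j,\qquad g_i=G_{ii}.$$
Then $g_ig_j-G_{ij}^2=1$ for $i\ne j$. Define $\mu_{ij}=g_jc_i-G_{ij}c_j$, so that
$$(\mu_{ij},\mu_{ji})^\top=G_{\{i,j\}}^{-1}(c_i,c_j)^\top.$$

For an item $l\notin\{0,i,j\}$, write $g=g_l$, $c=c_l$, and $z_i=G_{il}$. We have $z_i^2=g_ig-1$. Expanding $\det(G+cc^\top)_{\{i,j,l\}}=\delta$, where $cc^\top$ denotes the matrix $(c_ic_j)$, gives
$$c^2-2c(\mu_{ij}z_i+\mu_{ji}z_j)+2L_{ij}z_iz_j-(1+2G_{ij}L_{ij})g+L_{ii}+L_{jj}-\delta=0. \tag{9}$$

Given a base set $S$, say that two items outside $S$ have the same *type* if their diagonal entries agree and their vectors of entries against $S$ agree up to sign.

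*Step 1. If $g_1,g_2,g_3$ are distinct, there are at most eight types relative to $S=\{0,1,2,3\}$.*

Define quadratic forms $\gamma(z),\omega(z)$ by $z_i^2=g_i\gamma-\omega$ for $i=1,2$. The same equation for $i=3$ defines the smooth conic
$$\mathcal C:\quad(g_2-g_3)z_1^2+(g_3-g_1)z_2^2+(g_1-g_2)z_3^2=0.$$
The five forms $\gamma,\omega,z_1z_2,z_1z_3,z_2z_3$ are linearly independent on $\mathcal C$.

Homogenize (9) by replacing $g$ with $\gamma$ and multiplying the constant term by $\omega$. Call the resulting quadratic form $F_{ij}(z,c)$. Let $V\subset\mathbb P^3(\mathbb C)$ be the common zero set of $F_{12},F_{13},F_{23}$ and the equation of $\mathcal C$.

Each item outside $S$ gives a point of $V$ with $\omega=1$ and $\gamma=g$, and this point determines its type. A finite subset of $\mathbb P^3$ cut out by quadrics has at most eight points, by Bézout's theorem. So it suffices to prove that $V$ is finite.

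Suppose it is infinite. Since $\mathcal C$ contains $(1:1:1)$, it can be parametrized by a basis $z_1(t),z_2(t),z_3(t)$ of the real polynomials of degree at most two. The $F_{ij}$ are monic in $c$ and have a common root for infinitely many $t$. Hence they have a nonconstant common factor in $\mathbb R(t)[c]$.

If this factor is quadratic, the three $F_{ij}$ coincide. Comparing coefficients gives $\mu_{ij}=0$ and $L_{ij}=0$ for all $i\ne j$. Then $c_i=0$ and $G_{ij}=0$. Thus $g_ig_j=1$ for all three pairs, contradicting distinctness.

Otherwise they have a common root in $\mathbb R(t)$. Monicity and the degrees of the coefficients force it to be a polynomial of degree at most two. Write it as $c=\lambda_1z_1+\lambda_2z_2+\lambda_3z_3$ with real $\lambda_i$.

Let $\{i,j,m\}=\{1,2,3\}$, and suppose $\lambda_m\ne0$. The coefficients of $z_iz_m$, $z_jz_m$ and $z_iz_j$ in $F_{ij}$ give
$$\mu_{ij}=\lambda_i,\qquad \mu_{ji}=\lambda_j,\qquad L_{ij}=\lambda_i\lambda_j.$$
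Substituting $(c_i,c_j)^\top=G_{\{i,j\}}(\lambda_i,\lambda_j)^\top$ into $L_{ij}=G_{ij}+c_ic_j$ yields
$$G_{ij}\big(1+g_i\lambda_i^2+2G_{ij}\lambda_i\lambda_j+g_j\lambda_j^2\big)=0.$$
The second factor is positive, so $G_{ij}=0$ and $g_ig_j=1$. By distinctness, this can happen for at most one $m$. We may therefore assume $\lambda_2=\lambda_3=0$.

- If $\lambda_1=0$, the coefficient of $z_1z_2$ in $F_{12}$ gives $L_{12}=0$. The coefficient of $\gamma$ is then $-1$, a contradiction.
- If $\lambda_1\ne0$, the relations above give $c_2=c_3=G_{23}=0$. The coefficient of $\gamma$ in $F_{23}$ gives $\lambda_1^2g_1=1$. Its coefficient in $F_{1j}$ then gives $g_1g_j(1+\lambda_1c_1)=1$ for $j=2,3$. Thus $g_2=g_3$, a contradiction.

This proves Step 1.

*Step 2. If three items of the same type relative to $S$ are not exchangeable after sign changes, then $L_{ss}$ is constant on $S$, and $g_j$ takes at most two values on $S\setminus\{0\}$.*

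Change signs so that the three items have identical entries against $S$. Let $\rho_{ij}=L_{ij}/\sqrt{L_{ii}L_{jj}}$, and let $\sigma_s$ be their common correlation with $s\in S$. For any two of them, say $p$ and $p'$,
$$(1-\sigma_s^2)^2-(\rho_{pp'}-\sigma_s^2)^2=\frac{\delta}{L_{ss}L_{pp}^2}. \tag{10}$$
If two of their mutual correlations differ, the mean of those two is $\sigma_s^2$, for every $s\in S$. So $\sigma_s^2$ is constant on $S$, and (10) shows that $L_{ss}$ is constant too.

Change signs in $S$ so that $\sigma_s=\sigma$. The analogue of (10) for $\{p,0,j\}$ shows that $(\rho_{0j}-\sigma^2)^2$ is independent of $j\in S\setminus\{0\}$. Hence $g_j=L_{jj}(1-\rho_{0j}^2)$ takes at most two values.

*Step 3. Conclusion.*

If the $g_i$ take at least three values, use the base of Step 1. At least $17$ items lie outside it, so three have the same type. By Step 2 they are exchangeable after sign changes.

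Now suppose the $g_i$ take at most two values. If the diagonal of $L$ is not constant, choose $S=\{0,1,2\}$ with $L_{11}\ne L_{00}$. Each value of $g$ allows at most two pairs $(z_1,z_2)$ up to sign. By (9), each pair allows at most two values of $c$. There are again at most eight types, and Step 2 applies.

If the diagonal is constant, $g_i$ determines $c_i^2$. After sign changes, some six items share the same $g$ and $c$. Their mutual entries are $c^2\pm\sqrt{g^2-1}$. Every two-colouring of the edges of $K_6$ has a monochromatic triangle, which gives the required triple. $\square$

We can now answer the question of the introduction.

**Theorem 1 (Kernels hidden by conditioning).** *Let $k\ge3$ and $N\ge k+18$.*

1. *(Uniform law.) A kernel is $k$-uniform if and only if it is equivalent to a two-item kernel or, when $k=3$, to a matching kernel.*
2. *(Conditional Poisson law.) For a positive diagonal matrix $W$, we have $P_L^k=P_{W^2}^k$ if and only if $W^{-1}LW^{-1}$ is one of the kernels in part 1.*

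*If $N\ge35$ and $L$ is positive definite, the same statements hold for all $3\le k\le N-3$, provided that inverses of matching kernels are added when $k=N-3$.*

*Proof.* Proposition 1 gives sufficiency in part 1. For necessity, we find a block of at least $k+4$ items by induction on $k$, and then apply Proposition 2.

Let $k=3$. Proposition 3 provides a $b$-block $\{1,2,3\}$. If $b=0$, Lemma 2 finishes the proof, so assume $b\ne0$. For any other item, its entries $(y_1,y_2,y_3)$ against the block satisfy (3) with $m=2$. If they were all distinct, subtracting two instances of (3) would give $\tau_3=0$. So they are either constant or a permutation of
$$(\theta c,c,c),\qquad c\ne0,\qquad \theta=\frac{b-1}{b+1}.$$
Two items $l,m$ cannot have the same exceptional position. Indeed, if both had position $1$, with values $c_l,c_m$, then
$$\det L_{\{1,l,m\}}-\det L_{\{2,l,m\}}=(1-\theta^2)\,(c_l,c_m)\operatorname{adj}(L_{\{l,m\}})(c_l,c_m)^\top\ne0.$$
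Thus at least $N-6\ge15$ items outside the triple have constant entries against it. They form an anchored set. By Lemma 3, after sign changes this set contains a block of at least eight items. In case (b), take one endpoint of each edge together with the unmatched items.

Let $k\ge4$, and fix an item $v$. The induction hypothesis applies to $L/\{v\}$. After scaling and sign changes, this kernel has a $b$-block $S$ with $|S|\ge k+7$. Indeed, a two-item kernel supplies $N-3$ items. A matching kernel occurs only for $k=4$, and supplies at least $11$ items.

Putting $y_s=L_{vs}/\sqrt{L_{vv}}$, we have
$$L_S=I+bJ+yy^\top,\qquad \det L_A=\tau_k+q_A(y)\quad(A\subset S,\ |A|=k).$$
By Lemma 1, $y$ is constant after sign changes and deletion of at most one item. This gives a block of $L$ with at least $k+6$ items, and proves part 1.

Part 2 follows from $\det(WMW)_A=\det(W_A^2)\det M_A$.

Finally, let $N\ge35$, let $L$ be positive definite, and suppose $k>N-18$. Then $k\ge18$, so part 1 applies to the $(N-k)$-uniform kernel $L^{-1}$. Inversion preserves invariance under permutations of $N-2$ items. This proves the last assertion. $\square$

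The classification also tells us how far the spectrum is constrained.

**Theorem 2 (Spectrum and least rank).** *Let $N\ge k+18$.*

1. *For $k\ge4$, every $k$-uniform kernel has an eigenvalue of multiplicity at least $N-3$. The least possible rank is $N-1$.*
2. *For $k=3$, the least possible rank is $\lceil N/2\rceil+1$.*

*Consequently, the largest number of vectors in $\mathbb R^d$ such that every $k$ of them span the same nonzero volume is*
$$2d-2\quad(k=3,\ d\ge11),\qquad\qquad d+1\quad(k\ge4,\ d\ge k+16).$$

*Proof.* A two-item kernel acts as the identity on the vectors supported on $S$ with coordinate sum zero. These form a space of dimension $N-3$. Its three-dimensional orthogonal complement is invariant, and contains the coordinate plane of $\{1,2\}$, where the kernel is positive definite. Hence the rank is at least $N-1$. The kernel $I-J/N$ attains this bound.

For a matching kernel, $1-\beta=(1+3b)/(1+b)>0$. Also $1+\beta=0$ only when $b=1$. If $b\ne1$, then $I+\beta\Gamma$ is invertible, so the rank is at least $N-1$.

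If $b=1$, take orthonormal vectors $f_0,f_1,\dots$. The kernel is the Gram matrix of $f_0\pm f_j$ for the matched pairs and $f_0+f_j$ for the unmatched items, with a different $j\geq 1$ for each pair or unmatched item. With $m\ge1$ edges its rank is $N-m+1$. The minimum is $\lceil N/2\rceil+1$.

The last assertion follows by taking Gram matrices of $2d-1$ or $d+2$ vectors. The stated values are attained by the vectors $f_0\pm f_j$, $1\le j\le d-1$, and by the vertices of a centred regular simplex. $\square$

The case $k=2$ behaves differently. Any system of equiangular lines gives a $2$-uniform kernel, and de Caen [3] constructed $\frac29(d+1)^2$ such lines for $d=3\cdot2^{2t-1}-1$.

Conversely, for a $2$-uniform system $v_1,\dots,v_N\in\mathbb R^d$, consider the bilinear form $\operatorname{tr}X\operatorname{tr}Y-\operatorname{tr}XY$. Its matrix on the $v_iv_i^\top$ is $\delta(J-I)$, which is nonsingular. Thus $N\le d(d+1)/2$, as in Gerzon's bound [12]. The least rank therefore has order $\sqrt N$.

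**Example 1 (Vanishing score and actual non-identifiability).** Take the equicorrelated kernel $L=I+bJ$ of [8], with $b>0$, $k\ge3$ and $N\ge k+18$. It is the two-item kernel with $c_1=c_2=L_{12}=b$. At this point the right side of the equation for $L_{12}$ is $b^2/\tau_{k-2}^2>0$. Hence $b,c_1,c_2$ can vary freely nearby. By Theorem 1, the set of kernels with this $k$-DPP has dimension exactly four, including scale.

The score vanishes in direction $H$ precisely when the following expression is independent of the $k$-set $A$ [8, Theorem 2]:
$$\operatorname{tr}(L_A^{-1}H_A)=\frac{\tau_{k-1}}{\tau_k}\sum_{i\in A}H_{ii}-\frac{2b}{\tau_k}\sum_{\{i,j\}\subset A}H_{ij}.$$
As $H$ varies, these functions span the space generated by the pair indicators. That space has dimension $\binom N2$, since the inclusion matrix of pairs in $k$-sets has full rank for $2\le k\le N-2$ [6]. So the score vanishes on a space of dimension $N+1$, although the fibre has dimension only four.

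**Remark 1.** The restriction to real kernels is essential. For any skew-symmetric $\Sigma$ with off-diagonal entries $\pm1$, the Hermitian matrix $I+\mathrm i t\Sigma$ has all $3\times3$ principal minors equal to $1-3t^2$. It is positive definite for small real $t$. Matrices of this kind occur in [1].

## 4 Conclusion

We have determined the kernels whose $k$-DPP belongs to the exponential family of diagonal kernels, for $k\ge3$ and $N\ge k+18$. Up to item weights and signs, conditioning can hide a common correlation, two exceptional items, or, for $k=3$, a matching. These are exactly the alternatives that samples of size $k$ cannot distinguish from independence.

We do not claim that the constant $18$ is optimal. The cases left open are small ground sets and singular kernels with $k>N-18$. Classifying Hermitian kernels is a natural next problem, and Remark 1 shows that the answer will be different.

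## Appendix A Simplices with equiareal faces

A simplex is *$r$-equiareal* if all its $r$-dimensional faces have the same volume. Frankl and Maehara [4] treated $r=2$. Weissbach [15] answered a question of Lenz on whether such faces must be congruent for $r\ge3$. McMullen [14] investigated when the condition forces regularity, with emphasis on $r=d-2$.

Theorem 1 settles the range between these cases in high dimension. The contribution here is the completeness of the list, and we claim no novelty for the individual examples.

**Theorem 3 (Equiareal simplices).** *Let $d\ge34$ and $3\le r\le d-3$. Up to similarity, the $r$-equiareal $d$-simplices are exactly the following.*

1. *The regular simplex.*
2. *The simplex with one edge of length $\sqrt{(r+1)/(r-1)}$ and all other edges of length $1$.*
3. *Only when $r=d-3$ and $d$ is odd: the simplex whose barycentric gradients have Gram matrix (2), where $\Gamma$ is a perfect matching and $b$ is the unique root in $(-1/3,0)$ of $(d+1)b^2+db+1=0$.*

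*Proof.* We first reduce to the following property.

> $(*)$ A set $S$ of at least $r+1$ vertices spans a regular face. At most three vertices lie outside $S$, and each of them is equidistant from the vertices of $S$.

*Suppose $r\le d-18$.* The Gram matrix of the edges at any vertex is $r$-uniform, so Theorem 1 applies. If it is equivalent to a matching kernel at every vertex, then all edges at each vertex have equal length, and the simplex is regular.

Otherwise, some vertex has a Gram matrix $L$ equivalent to a two-item kernel. After scaling, $L_S=I+b\varepsilon\varepsilon^\top$, with $|S|=d-2$ and $\varepsilon_s=\pm1$. For each $(r+1)$-subset $A\subset S$, equality of face volumes gives
$$\tau_r=\mathbf 1^\top\operatorname{adj}(L_A)\mathbf 1=(r+1)\tau_{r+1}-b\Big(\sum_{s\in A}\varepsilon_s\Big)^2.$$
Suppose $b\ne0$ and the signs vary. Two of the sums then differ by $2$ and have equal squares, so these squares equal $1$. In that case, and also when $b=0$, the equation gives $r\tau_{r+1}=0$. This contradicts positive definiteness. Hence the signs are constant, and $(*)$ holds.

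*Suppose $r>d-18$, so that $r\ge17$.* Let $M$ be the Gram matrix of the $d+1$ gradients of the barycentric coordinates. It has rank $d$ and satisfies $M\mathbf 1=0$. Conversely, every positive semidefinite matrix with these properties determines a simplex up to congruence.

Deleting row and column $v$ of $M$ gives the inverse of the edge Gram matrix at $v$. By Jacobi's identity, the simplex is $r$-equiareal exactly when $M$ is $(d-r)$-uniform. Theorem 1 applies with $N=d+1$. The normal form of $M$ has a one-dimensional null space spanned by a sign vector $\varepsilon$.

For a two-item kernel, null vectors are constant on its block. Thus $M$ itself is invariant under permutations of $d-1$ vertices, and $(*)$ holds.

Otherwise $r=d-3$, and the normal form is (2) with $b\ne0$ and a nonempty matching. Since $1-\beta\ne0$, matched items have equal signs. The null vector equation reads
$$(1+\beta)\varepsilon_i=-b\sum_j\varepsilon_j\quad\text{for matched }i,\qquad \varepsilon_i=-b\sum_j\varepsilon_j\quad\text{for unmatched }i.$$
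As $|1+\beta|\ne1$, the matching is perfect. The value $b=1$ is excluded by the rank computation in Theorem 2. So $\varepsilon$ is constant and $1+\beta+(d+1)b=0$. This is the quadratic in item 3.

That quadratic is positive at $0$ and negative at $-1/3$, so it has exactly one root between them. At this root, the eigenvalues of (2) on $\mathbf 1^\perp$ are $1\pm\beta>0$. The simplex therefore exists. It differs from items 1 and 2 because $M$ is not invariant under permutations of $d-1$ vertices.

*Finally, assume $(*)$.* Scale the edges in $S$ to have squared length $2$. The volume of a pyramid over a fixed regular base, with equal lateral edges, increases strictly with their length. Hence every edge joining $S$ to another vertex also has squared length $2$.

Take the Gram matrix at a vertex of $S$. The vertices outside $S$ form an anchored set with $k=r$, $b=1$, $u_i=1$ and $x_i=0$. By Lemma 3 and (7), the exceptional edges form a matching with value $e=-2/(r-1)$. On at most three vertices, there is at most one such edge. Its squared length is $2-2e=2(r+1)/(r-1)$. This gives items 1 and 2.

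Conversely, let $\Gamma$ have a single edge. The matrix $I+J+e\Gamma$ is positive definite for $e\in[-1,0)$. For $e=-2/(r-1)$ it is $r$-uniform by Proposition 1(i). Every $r$-face of the corresponding simplex is congruent to one containing the base vertex. So item 2 exists and is $r$-equiareal. $\square$
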